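\documentclass[letterpaper,10pt]{ieeeconf}
\let\labelindent\relax
\let\proof\relax\let\endproof\relax
\usepackage{amsthm,amsmath,amssymb,mathtools,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\im}{\operatorname{im}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ksd}{K^{\mathrm{sd}}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cA}{\mathcal{A}}

\title{\LARGE\bf The Price of One Input Direction per Frequency in\\
Adaptive Experiments for Willems' Fundamental Lemma}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The frequency-domain fundamental lemma of Meijer et al.\ uses off-line data in which several input directions may share a frequency. We study how far its number of samples can be reduced if the experiment is run in $r$ adaptive rounds. Data are exact, and designs are deterministic and must succeed for all plants with $m$ inputs, order at most $n$ and lag at most $\ell$. If directions may share a frequency, twice the optimal number of samples is $n\beta_r(m)$, up to an additive $m(\ell+3)$. The constant $\beta_r(m)$ is explicit and equals $m^{1/r}$ when $m$ is an $r$-th power. If the frequencies within each round must be distinct, then for square plants with $n=m\ell$ twice the optimum is $(1+o(1))\,n\ln(m/r)$, as $\ell\to\infty$ and $\ln m\ll r\ll m$. For these plants with $\ell\geqslant16$, reaching $O(n)$ samples takes $\Theta(\log m)$ rounds with shared frequencies and $\Theta(m)$ rounds without them. Off-line, the two formats cost asymptotically the same.
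\end{abstract}

\section{Introduction}
Willems' fundamental lemma \cite{Willems2005,vanWaarde2020} represents all finite trajectories of a linear plant by sufficiently rich data. Ferizbegovic et al.\ \cite{Ferizbegovic2021} gave a version for spectral data with one input direction per frequency. Meijer, Nouwens, Dolk and Heemels \cite{Meijer2023} extended it to unstable plants and to several data sets, so that several directions can be excited at the same frequency; see \cite{Meijer2025} for the use of this result in predictive control. For $m$ inputs, order $n$ and horizon $L$, their excitation condition asks for at least $m(L+n)/2$ complex samples. The trajectories form a space of dimension only $mL+n$. This raises two questions. How much of the gap can be closed? And does sharing a frequency between directions achieve anything that distinct, arbitrarily close frequencies cannot?

In the time domain, two extremes are understood. Shakouri, van Waarde and Camlibel \cite{Shakouri2025} showed that an input fixed in advance works for all controllable plants only if it is persistently exciting; see \cite{Shakouri2026} for the effect of prior knowledge. If each input may depend on all earlier outputs, the on-line design of van Waarde \cite{vanWaarde2021} attains the dimension count, and Camlibel, van Waarde and Rapisarda \cite{Camlibel2025} obtained the shortest identifying experiment. Frequency-response measurements lie between these extremes, because many spectral lines are recorded before the excitation is redesigned. Adaptive frequency selection has been proposed, e.g., in \cite{Jonas2025}, but we know of no published lower bounds for a limited number of redesigns.

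We answer both questions for deterministic designs with $r$ rounds and exact data (Section~\ref{sec:problem}). First, with shared frequencies, we determine the optimal number of samples up to an additive term that depends only on $m$ and the lag bound $\ell$ (Section~\ref{sec:shared}). This gives the exact leading constant whenever $m\ell$ is small compared with $n$. Second, and this is our main result, we show that one direction per frequency in each round costs an extra factor of order $\ln(m/r)$ for square plants with $n=m\ell$ and $\ell\geqslant 16$, in the range $\ln m\ll r\ll m$ (Section~\ref{sec:single}). The format of \cite{Meijer2023} thus reaches $O(n)$ samples in exponentially fewer rounds. The second lower bound even applies to deciding stability (Section~\ref{sec:applications}). Section~\ref{sec:conclusions} concludes, and the proofs are in the Appendix.

Several of our tools are borrowed. Steering the next input by the left kernel of the data is the idea of \cite{vanWaarde2021}, and building a plant from an annihilator of the input is the idea of \cite{Shakouri2025}. We use minimal bases \cite{Forney1975} and the module approach to rational interpolation \cite{Antoulas1990}. Trade-offs between rounds and queries go back to parallel comparison algorithms \cite{Valiant1975}.

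\noindent{\bf Notation.} We write $j=\sqrt{-1}$, $x_+=\max(x,0)$ and $W_L(z)=[1\ z\ \cdots\ z^{L-1}]^\top$. The $i$-th unit vector is $e_i$. The real polynomials of degree at most $d$, or less than $d$, are $\R[z]_{\leqslant d}$ and $\R[z]_{<d}$. For a space $\cV$ of rational rows, $\dim\cV$ is its dimension over the constants, $\spn\cV$ is its span over $\C(z)$, and $\rank\cV$ is the dimension of that span. A row $v$ \emph{annihilates} a pair $(z_0,U)$ if $v(z_0)U=0$.

\section{Problem statement}\label{sec:problem}
Fix positive integers $m,p,n,\ell$ with $n\leqslant p\ell$, and put $L=\ell+1$. Let $\mathcal S$ be the class of real minimal systems
\begin{equation*}
x_{t+1}=Ax_t+Bu_t,\qquad y_t=Cx_t+Du_t
\end{equation*}
with $m$ inputs, $p$ outputs, order $n_x\leqslant n$, lag (observability index) at most $\ell$, and no eigenvalue on the unit circle. The condition $n\leqslant p\ell$ loses nothing, since always $n_x\leqslant p\ell$. Let $G(z)=C(zI-A)^{-1}B+D$.

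A \emph{sample} consists of a point $z=e^{j\omega}$ with $\omega\in[0,\pi)$, a direction $U\in\C^m$, which is real if $\omega=0$, and the response $Y=G(z)U$.

\begin{definition}
A list of samples is \emph{complete} if the real and imaginary parts of the stacked vectors $(W_L(z)\otimes U,\,W_L(z)\otimes Y)$ span the space of all length-$L$ input-output trajectories of the plant.
\end{definition}
\noindent Because $L$ exceeds the lag, complete data determine $G$ within $\mathcal S$ \cite{Markovsky2023}. In this language, the main result of \cite{Meijer2023} reads as follows.

\begin{lemma}[{\cite[Theorem 1]{Meijer2023}}]\label{lem:wfl}
If the vectors $W_{L+n}(z)\otimes U$ and their conjugates span $\C^{m(L+n)}$, then the samples are complete.
\end{lemma}
\noindent With $K$ samples, this hypothesis forces $2K\geqslant m(L+n)$. We now let later samples depend on earlier responses.

\begin{definition}
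An \emph{$r$-round design} chooses, in each of $r$ rounds, a finite list of pairs $(z,U)$ as a deterministic function of the responses from earlier rounds. It is \emph{single-direction} if the points $z$ within each round are distinct. It \emph{identifies} $\mathcal S$ if any two plants in $\mathcal S$ that produce the same data have the same transfer function. Its \emph{cost} is the largest total number of samples over all plants in $\mathcal S$.
\end{definition}
\noindent A single-direction round is one data set in the sense of \cite{Meijer2023}, or several data sets on disjoint frequencies. Frequencies may be reused in later rounds. A general round may contain several data sets on a common grid.

Let $K_r$ be the least cost of an $r$-round design that identifies $\mathcal S$, and let $\Ksd_r\geqslant K_r$ be the least cost of a single-direction one. Our aim is to determine both. The lower bounds below hold for any way of processing the data, and the upper bounds are attained by designs whose data are complete.

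\section{Main results}\label{sec:main}
\subsection{Several directions per frequency}\label{sec:shared}
Define $\beta_r:[0,\infty)\to[0,\infty)$ as follows. Let $\beta_1(x)=x$. For $r\geqslant2$, let $\beta_r$ be the piecewise linear function through the points
\begin{equation}\label{eq:nodes}
\big(s\beta_{r-1}(s),\ \beta_{r-1}(s)\big),\qquad s=0,1,2,\ldots
\end{equation}

\begin{lemma}\label{lem:beta}
The function $\beta_r$ is concave and strictly increasing, with $\beta_r(0)=0$ and $\beta_r(1)=1$. Moreover, $\lfloor m^{1/r}\rfloor\leqslant\beta_r(m)\leqslant m^{1/r}$.
\end{lemma}

\begin{theorem}\label{thm:shared}
For every $r\geqslant1$,
\begin{equation*}
n\beta_r(m)<2K_r\leqslant n\beta_r(m)+m(\ell+3).
\end{equation*}
The lower bound holds even if the plant is known to be stable.
\end{theorem}
\noindent For $r=1$, the theorem shows that the term $mn$ in Lemma~\ref{lem:wfl} cannot be reduced by any off-line design or any identification method. A second round replaces it by about $n\sqrt m$. The design behind the upper bound computes from the data a shrinking set of active inputs, and measures all of them at common frequencies.

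\subsection{One direction per frequency}\label{sec:single}
Off-line, common frequencies bring essentially no saving. Exciting each input at its own $\lceil(L+n)/2\rceil$ frequencies in $(0,\pi)$ satisfies Lemma~\ref{lem:wfl}, so
\begin{equation}\label{eq:offline}
mn<2K_1\leqslant2\Ksd_1\leqslant m(n+\ell+2).
\end{equation}
With adaptivity the two formats separate.

\begin{theorem}\label{thm:lower}
Let $k$ be an integer with $mk\leqslant n$ and $m\lceil k/\ell\rceil\leqslant p$, and let $1/k\leqslant\varepsilon<1/8$, $k>0$. For every $r\geqslant1$,
\begin{equation}\label{eq:lower}
2\Ksd_r\geqslant(1-8\varepsilon)\,mk\,\ln\frac{\varepsilon m}{20r}.
\end{equation}
This holds even if all poles are known to be at the origin.
\end{theorem}
\noindent The following informal picture explains the bound. Let $G=P^{-1}$, where $P$ is a polynomial matrix of degree $k$. If every direction $U$ lies in the span of the first $m-1$ columns of $P(z)$, then the last column is never seen. One column can be threaded through about $k/2$ samples at distinct frequencies, but it cannot take two directions at one frequency. When a column has been spent, its degree passes to the quotient by that column. With $s$ columns left, the next one can therefore hide about $mk/(2s)$ samples. Summing over $s$ from $m$ down to about $r$ gives the logarithm. The proof must also handle directions chosen to concentrate the degree in a few coordinates.

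\begin{theorem}\label{thm:upper}
Let $r\geqslant4$, $\tau=\lceil r/2\rceil$ and $\sigma=\min(m,\lfloor r/4\rfloor)$. Then
\begin{equation*}
2\Ksd_r\leqslant n\tau\big((m/\sigma)^{1/\tau}-1\big)+3n+m(\ell+6).
\end{equation*}
\end{theorem}

\begin{corollary}\label{cor:square}
Let $p=m$ and $n=m\ell$.
\begin{enumerate}
\item[(a)] If $m,\ell\to\infty$, $r/\ln m\to\infty$ and $r/m\to0$, then
\begin{align*}
2\Ksd_r&=(1+o(1))\,n\ln(m/r),\\
2K_r&\leqslant(2+o(1))\,n.
\end{align*}
\item[(b)] Fix $c\geqslant5$, and let $\ell\geqslant16$ and $m\to\infty$. The least $r$ with $2K_r\leqslant cn$ is $\Theta(\log m)$. The least $r$ with $2\Ksd_r\leqslant cn$ is $\Theta(m)$. The implied constants depend only on $c$.
\end{enumerate}
\end{corollary}
\noindent The separation is asymptotic in $m$; we have not optimized the constant inside the logarithm in \eqref{eq:lower}. It holds however close together the frequencies are placed.

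\section{Applications}\label{sec:applications}
\subsection{Deciding stability}
One might hope that a yes-or-no question needs fewer samples than a full representation. For single-direction designs, the bound of Theorem~\ref{thm:lower} already applies to the simplest such question.

\begin{proposition}\label{prop:stability}
Under the assumptions of Theorem~\ref{thm:lower}, consider a single-direction $r$-round design whose cost is less than half the right-hand side of \eqref{eq:lower}. Then two plants in $\mathcal S$ produce the same data, one with all poles at the origin and one with a pole at $z=2$.
\end{proposition}

\subsection{Example}
Take $m=16$ and $p=n=1000$ with $\ell=1$, as with full state measurement. Lemma~\ref{lem:wfl} asks for $8016$ samples, whereas the dimension count is $516$. Theorem~\ref{thm:shared} gives the following values.
\begin{center}
\begin{tabular}{c|cccc}
$r$ & 1 & 2 & 3 & 4\\\hline
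$\beta_r(16)$ & 16 & 4 & $236/95$ & 2\\
$K_r\geqslant$ & 8001 & 2001 & 1243 & 1001\\
$K_r\leqslant$ & 8032 & 2032 & 1274 & 1032
\end{tabular}
\end{center}
For two inputs, \eqref{eq:nodes} gives $\beta_r(2)=2r/(2r-1)$.

\section{Conclusions}\label{sec:conclusions}
We have bounded what $r$ rounds of adaptivity can save in the frequency-domain fundamental lemma. For large square plants, exciting several directions at one frequency reduces the number of rounds needed for $O(n)$ samples from linear to logarithmic in $m$. The results concern exact data and deterministic worst-case guarantees. They count samples and redesigns, and they make no claim about noise or randomized designs. The exact constant in $K_r$ when $m\ell$ is comparable to $n\beta_r(m)$ remains open, as does that in $\Ksd_r$ for $r=O(\log m)$.

\section*{Appendix - Proofs}
We use two standard facts on polynomial matrices \cite{Forney1975}, \cite[Ch.~6]{Kailath1980}.

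\emph{(F1)} Every subspace of $\R(z)^{1\times m}$ has a \emph{minimal basis}. This is a polynomial matrix $R$ that has full row rank at every $z\in\C$ and whose matrix of leading row coefficients has full row rank. The polynomial rows in the subspace are the rows $gR$ with $g$ polynomial, and $\deg gR=\max_i(\deg g_i+\deg R_i)$. The same holds for columns. Minimal bases of the subspace and of its right kernel have equal degree sums.

\emph{(F2)} Given integer weights $k_1,\ldots,k_s$, let the weighted degree of $g\in\R[z]^{1\times s}$ be $\max_i(\deg g_i+k_i)$. A submodule of finite codimension $a$ over $\R$ has a (reduced) basis of $s$ rows, with weighted degrees $\hat k_i$, such that for every $\delta$ its elements of weighted degree less than $\delta$ form a space of dimension $\sum_i(\delta-\hat k_i)_+$. Taking $\delta$ large gives $\sum_i\hat k_i=\sum_ik_i+a$.

\subsection{Proof of Lemma~\ref{lem:beta}}
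We use induction on $r$, and write $\beta=\beta_{r-1}$. The first two points in \eqref{eq:nodes} are $(0,0)$ and $(1,1)$. The reciprocal slope of the segment from point $s$ to point $s+1$ is
\begin{equation*}
s+\frac{\beta(s+1)}{\beta(s+1)-\beta(s)},
\end{equation*}
which is positive and increasing in $s$. Hence $\beta_r$ is concave and strictly increasing. If $\beta(s)\leqslant s^{1/(r-1)}$, then $\beta(s)^r\leqslant s\beta(s)$. The points \eqref{eq:nodes} therefore lie on or below the concave curve $x^{1/r}$, and so does $\beta_r$. For an integer $b$, the choice $s=b^{r-1}$ gives $\beta_r(b^r)=b$. Monotonicity gives the lower bound.\qed

\subsection{The residual space}
Fix a plant in $\mathcal S$. Let $\mathcal Z$ be the space of rows
\begin{equation*}
v(z)=\eta(z)+\xi(zI-A)^{-1}B,
\end{equation*}
where $\xi\in\C^{1\times n_x}$ and $\eta$ is a complex polynomial row of degree at most $\ell$. By controllability, $v$ determines $(\eta,\xi)$, so $\dim\mathcal Z=mL+n_x$. Each sample gives two \emph{nodes}, $(z,U)$ and $(\bar z,\bar U)$. The \emph{residual space} $\cV$ of a list of nodes consists of the rows in $\mathcal Z$ that annihilate all of them.

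\begin{lemma}\label{lem:residual}
The residual space has the following properties.
\begin{enumerate}
\item[(a)] If $\cV=\{0\}$, the samples are complete.
\item[(b)] The data determine $\spn\cV$.
\item[(c)] If every $e_i$ occurs in nodes at $L$ distinct points, then $\dim\cV\leqslant n$.
\item[(d)] Let $|\lambda|=1$, where $\lambda$ is not the point of a node. If $v\in\cV$ and $v(\lambda)=0$, then $v/(z-\lambda)\in\cV$.
\item[(e)] Let $\cV'$ consist of the rows of $\cV$ that vanish at $h$ distinct points as in (d). Then $\dim\cV'+h\rank\cV'\leqslant\dim\cV$.
\end{enumerate}
\end{lemma}

\emph{Proof.} (a) Put $X=(zI-A)^{-1}BU$. If $\cV=\{0\}$, the real and imaginary parts of the vectors $(X,W_L(z)\otimes U)$ span $\R^{n_x+mL}$. The linear map from initial state and input to the length-$L$ trajectory sends these vectors to $(W_L(z)\otimes U,W_L(z)\otimes Y)$.

(b) Consider polynomial rows $[q\ \ \pi]$ of degree at most $\ell$, and the map $\theta[q\ \ \pi]=q+\pi G$. The strictly proper part of $z^iG$ is $CA^i(zI-A)^{-1}B$. Since the lag is at most $\ell$, the map $\theta$ is onto $\mathcal Z$, and $\ker\theta$ contains $p$ rows whose $\pi$-parts form a monic matrix polynomial of degree $\ell$. Thus $\spn\ker\theta$ is the row space of $[-G\ \ I]$. The space $\mathcal N=\theta^{-1}(\cV)$ is known, since it is defined by $q(z)U+\pi(z)Y=0$ at the nodes. Its span is the direct sum of the row space of $[-G\ \ I]$ and $\spn\cV\times\{0\}$. Hence $\spn\cV=\{v:[v\ \ 0]\in\spn\mathcal N\}$.

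(c) By interpolation with $\eta$, these $mL$ conditions are independent on $\mathcal Z$.

(d) The resolvent identity gives $(v(z)-v(\lambda))/(z-\lambda)\in\mathcal Z$. Dividing by $z-\lambda$ preserves the conditions at the nodes.

(e) We first show that every finite-dimensional space $\mathcal W$ of rational rows satisfies
\begin{equation}\label{eq:shift}
\dim(\mathcal W+z\mathcal W)\geqslant\dim\mathcal W+\rank\mathcal W.
\end{equation}
Let the $d$ rows of $w$ be a basis of $\mathcal W$. A basis of $\mathcal W\cap z\mathcal W$ has the form $Ew=zFw$, with constant $d'\times d$ matrices and $\rank E=d'$. The pencil $E-zF$ has rank $d'$, so $\rank\mathcal W\leqslant d-d'$. The left side of \eqref{eq:shift} equals $2d-d'$, which proves \eqref{eq:shift}.

Now let $\phi$ be the monic polynomial whose roots are the $h$ points, and let $\mathcal W=\cV'/\phi$. By partial fractions and (d), $\mathcal W+z\mathcal W+\cdots+z^h\mathcal W\subseteq\cV$. Apply \eqref{eq:shift} $h$ times.\qed

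By (b), a design can compute $s=\rank\cV$ and an \emph{active set} $\cI\subseteq\{1,\ldots,m\}$ with $|\cI|=s$, such that $v\mapsto v_\cI$ is injective on $\spn\cV$. As $\cV$ shrinks, the active sets can be chosen nested. There is a known rational matrix $T$ with $v=v_\cI T$ for all $v\in\cV$. Call $\omega\in(0,\pi)$ \emph{fresh} if it has not been used and $e^{\pm j\omega}$ are not poles of $T$. At these two points, $v_\cI(z)=0$ implies $v(z)=0$. Initially $s=m$ and $T=I$.

\subsection{Proof of Theorem~\ref{thm:shared}}
\emph{Upper bound.} The design keeps a number $\nu$, initially $n$, and stops when $s=0$. Suppose that $t$ rounds remain, and let $\kappa$ be the right derivative of $\beta_t$ at $s$. Choose an even integer $h\in[\kappa\nu,\kappa\nu+2)$, and measure all directions $e_i$, $i\in\cI$, at the same $h/2$ fresh frequencies. In the first round, choose instead $h$ in this interval with $L+h$ even, and use $(L+h)/2$ frequencies. If the new rank is $s'$, replace $\nu$ by $\nu'=\nu-s'h$.

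By Lemma~\ref{lem:residual}(e), $\dim\cV\leqslant\nu$ after each round. In the first round we apply part (c) to $L$ of the points and part (e) to the other $h$. In the last round $\kappa=1$, so $\dim\cV+s'h\leqslant\nu\leqslant h$. This forces $\cV=\{0\}$, and the data are complete.

For $t\geqslant2$, put $b=\beta_{t-1}(s')$. By \eqref{eq:nodes} and concavity,
\begin{equation*}
b=\beta_t(s'b)\leqslant\beta_t(s)+\kappa(s'b-s).
\end{equation*}
Write $h=\kappa\nu+\vartheta$ with $0\leqslant\vartheta<2$. Since $s'b\geqslant s'$,
\begin{align*}
sh+\nu'b&=\nu\big(b+\kappa(s-s'b)\big)+\vartheta(s-s'b)\\
&\leqslant\nu\beta_t(s)+2(s-s').
\end{align*}
For $t=1$ we have $sh\leqslant\nu\beta_1(s)+2s$. These inequalities telescope. Twice the number of samples is $mL+\sum sh$, which is at most $mL+n\beta_r(m)+2m$.

\emph{Lower bound.} Call $G$ \emph{modal of order $n_x$} if
\begin{equation*}
G(z)=D+\sum_{i=1}^{n_x}\frac{c_ib_i}{z-\lambda_i},
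\end{equation*}
with distinct $\lambda_i\in(-1,1)$, nonzero real rows $b_i$, and real columns $c_i$ such that the vectors $W_\ell(\lambda_i)\otimes c_i$ are independent. Its diagonal realization is minimal and stable, with lag at most $\ell$. Let $\mathcal X(G)$ be the real span of the constant rows and the rows $b_i/(z-\lambda_i)$.

We can add a pole as follows. Let $n_x<p\ell$. For all but finitely many $\lambda\in(-1,1)$, we have $\lambda\ne\lambda_i$ for all $i$, and some $W_\ell(\lambda)\otimes c$ lies outside the span of the $W_\ell(\lambda_i)\otimes c_i$. Indeed, the spaces $W_\ell(\lambda)\otimes\R^p$ for any $\ell$ distinct values of $\lambda$ span $\R^{p\ell}$. For such $\lambda$ and $c$, take any $w\in\mathcal X(G)$ with $w(\lambda)\neq0$, and put
\begin{equation}\label{eq:addpole}
G^+=G+\epsilon\,c\,w/(z-\lambda).
\end{equation}
By partial fractions, this changes each $c_i$ by $O(\epsilon)$ and adds the term $\epsilon c\,w(\lambda)/(z-\lambda)$. For small $\epsilon\ne0$, $G^+$ is thus modal of order $n_x+1$, and $\mathcal X(G^+)$ contains $\mathcal X(G)$ and $w/(z-\lambda)$.

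Suppose that a design has cost $K$ with $2K\leqslant n\beta_r(m)$. We answer its requests so that, with $t$ rounds left, the following hold.
\begin{itemize}
\item A modal $G$ of order $n-\nu$, $\nu\geqslant0$, explains the data.
\item A matrix $H$ has $s\geqslant1$ rows in $\mathcal X(G)$, which are independent over $\R(z)$ and annihilate all samples so far.
\item If $t\geqslant1$, then $N_0\leqslant\nu\beta_t(s)$, where $N_0$ is $2K$ minus twice the number of samples so far.
\end{itemize}
We start with $G=0$ and $H=I$. Let the next round request $N/2$ samples. Since $G\in\mathcal S$ explains the data, $N\leqslant N_0$.

If $t=1$ or $s=1$, take $s'=1$. Otherwise, $s$ lies between the abscissae of two consecutive points in \eqref{eq:nodes} for $\beta_t$, with indices in $\{1,\ldots,s\}$. Average the quantity
\begin{equation*}
N+(\nu-s'N/s)\,\beta_{t-1}(s')
\end{equation*}
over these two indices $s'$, with the interpolation weights. The result is $\nu\beta_t(s)$, so for one of them the quantity is at least $N_0$. Take this $s'$. In all cases $s'N/s\leqslant\nu$, and for $t\geqslant2$ we have $N_0-N\leqslant(\nu-s'N/s)\beta_{t-1}(s')$.

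The rows $\rho\in\R[z]^{1\times s}$ for which $\rho H$ annihilates the new samples form a submodule of codimension at most $N$. By (F2) with zero weights, it contains independent rows $\rho_1,\ldots,\rho_{s'}$ whose degrees sum to at most $s'N/s$. For each $i$, add $\deg\rho_i$ poles by \eqref{eq:addpole}, each time with $w=\rho_i(\lambda)H$. This is possible because $\rho_i(\lambda)H(\lambda)\neq0$ for all but finitely many $\lambda$. The added terms are left multiples of $H$, so the earlier responses do not change. Answer the round with the resulting $G$.

Let $\phi_i$ be the monic polynomial whose roots are the poles added for $\rho_i$. By partial fractions, $\rho_iH/\phi_i\in\mathcal X(G)$. These $s'$ rows are independent and annihilate all samples, so they serve as the new $H$. All three properties are preserved.

After round $r$, let $w$ be a row of $H$. For small $\epsilon\ne0$, the plants $G$ and $G+\epsilon e_1w$ are distinct, modal and of the same order, and they produce the same data. The design therefore does not identify $\mathcal S$.\qed

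\subsection{Proof of Theorem~\ref{thm:lower} and Proposition~\ref{prop:stability}}
We may assume $\varepsilon m>20r$, since otherwise the right side of \eqref{eq:lower} is not positive. Note that $k>8$.

\emph{Step 1: the plants.} Let $P\in\R[z]^{m\times m}$ have degree $k$ and a nonsingular leading coefficient, with $\det P\ne0$ on the unit circle. Consider $P(z)\xi=u$ with outputs $z^{i\ell}\xi$, $0\leqslant i<\lceil k/\ell\rceil$, padded with zeros to $p$ outputs. The realization with state $(\xi,z\xi,\ldots,z^{k-1}\xi)$ is controllable. Each state component is an output advanced by fewer than $\ell$ steps, so it is observable with lag at most $\ell$. This plant belongs to $\mathcal S$, its poles are the zeros of $\det P$, and its transfer function determines $P$.

We fix the columns of $P$ one at a time. From now on $P$ is an $m\times(m-s)$ matrix of degree at most $k$, initially with no columns. We keep it \emph{admissible}: $P(z)$ has full column rank for all $z\neq0$, and so does its coefficient of $z^k$. A sample is \emph{covered} if $U=P(z)\xi'$ for some $\xi'$. We answer a covered sample with the outputs for $\xi=(\xi',0)$. This answer is correct for every completion of $P$ to a plant as above.

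\emph{Step 2: adding a column.} Let $R$ be a minimal basis of the left kernel of $P$, and put $k_i=k+\deg R_i$ for $i=1,\ldots,s$. A sample is covered if and only if $R(z)U=0$. The map
\begin{equation}\label{eq:onto}
\R[z]_{\leqslant k}^m\to\textstyle\bigoplus_i\R[z]_{\leqslant k_i},\qquad f\mapsto Rf,
\end{equation}
is onto. To see this, note that a minimal basis of the column space of $P$ has degrees at most $k$, with sum $\sum_i\deg R_i$ by (F1). The kernel of \eqref{eq:onto} thus has dimension $(m-s)(k+1)-\sum_i\deg R_i$, and the image has dimension $\sum_i(k_i+1)$.

Given $q\neq0$ with $\deg q_i\leqslant k_i$, we \emph{extend $P$ by $q$} as follows. Divide $q$ by the greatest common divisor of its entries. Multiply the result by the power of $z$ that gives a vector $\tilde q$ with $\deg\tilde q_i\leqslant k_i$ for all $i$, with equality for some $i$. Append to $P$ a column $f$ with $Rf=\tilde q$. Since $RP=0$ and $\tilde q(z)\ne0$ for $z\neq0$, the new matrix has full column rank for $z\ne0$. Comparing the coefficients of $z^{k_i}$ gives the same for its leading coefficient, so it is admissible. The polynomial rows of its left kernel are the rows $gR$ with $gq=0$. A sample becomes covered if $q(z)$ is a nonzero multiple of $R(z)U$. Repeated extension completes any admissible $P$ to a square admissible matrix, which is a plant with all poles at the origin.

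\emph{Step 3: a potential.} For an integer $\delta\geqslant1$, let $\cR_\delta$ be the space of polynomial rows in the left kernel of $P$ of degree less than $\delta-k$. By (F1), it consists of the rows $gR$ with $\deg g_i<\delta-k_i$. It can only shrink under extension. Put
\begin{equation*}
T_\delta=\sum_i\min(k_i,\delta)=s\delta-\dim\cR_\delta.
\end{equation*}
Extension by $q$ lowers $T_\delta$ by $\Delta_\delta=\delta-\rank\mu_\delta$, where
\begin{equation*}
\mu_\delta:\cR_\delta\to\R[z]_{<\delta},\qquad gR\mapsto gq.
\end{equation*}
Hence
\begin{equation}\label{eq:Delta}
0\leqslant\Delta_\delta\leqslant\delta,\quad\text{and}\quad\Delta_\delta\leqslant k_i\ \text{ if }q_i\neq0.
\end{equation}
Taking $\delta$ large shows that $\sum_ik_i$, initially $mk$, never increases.

Let $d_0=k$ and $d_{h+1}=\lceil(1+\varepsilon)d_h\rceil$, so that $d_{h+1}\leqslant\frac54d_h$. Let $\Lambda=d_J$ be the largest term not exceeding $\varepsilon mk/(5r)$. Then $\Lambda/k\geqslant\varepsilon m/(6.25r)$. Define
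\begin{equation*}
\Phi=\sum_{\delta=1}^{\Lambda}T_\delta/\delta.
\end{equation*}
If $s=0$, then $\Phi=0$. Initially $k_i=k$ for all $i$, and
\begin{equation}\label{eq:Phi0}
\Phi=mk\Big(1+\sum_{\delta=k+1}^\Lambda\frac1\delta\Big)\geqslant mk\Big(\frac78+\ln\frac\Lambda k\Big).
\end{equation}

\emph{Step 4: covering one round.} We work in stages $h=0,\ldots,J-1$. Write $d=d_h$ and $d'=d_{h+1}$. At the start of the stage, $\cR_d$ annihilates all samples of the round; this holds for $h=0$ because $\cR_k=\{0\}$. We extend $P$ until $\cR_{d'}$ annihilates them too.

While it does not, build a list $\cA$ greedily. A sample \emph{qualifies} if some row of $\cR_{d'}$ annihilates the samples already in $\cA$ but not this one. Let $\phi$ be the monic real polynomial whose simple roots are the points of $\cA$ and their conjugates, and let $a=\deg\phi\leqslant2|\cA|$. Add qualifying samples until $a\geqslant d-1$ or none is left. Then $1\leqslant a\leqslant d$.

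Let $\mathcal J=\{i:k_i\geqslant d\}$. For a sample in $\cA$, the vector $v=R(z)U$ is nonzero. It is supported on $\mathcal J$, because $R_i\in\cR_d$ for $i\notin\mathcal J$. Let $\mathcal Q$ be the real space of polynomial vectors $q$ supported on $\mathcal J$, with $\deg q_i\leqslant k_i$ and $q(z)\in\C v$ at every sample of $\cA$. The points of $\cA$ are distinct; this is where the single-direction assumption enters. Lagrange interpolation therefore gives $q^0\in\mathcal Q$ with $q^0(z)=v$ at every sample of $\cA$.

\emph{Case 1: $a<d-1$.} Extend by $q^0$. This covers $\cA$, so the new $\cR_{d'}$ annihilates $\cA$. No further sample qualified, so it annihilates all samples of the round, and the stage ends. The first sample of $\cA$ has $v_i\neq0$ for some $i$ with $k_i<d'$, so $q^0_i\ne0$. By \eqref{eq:Delta}, $\Phi$ drops by at most
\begin{equation}\label{eq:case1}
\sum_{\delta=1}^{\Lambda}\frac{\min(\delta,d')}{\delta}\leqslant d'\Big(1+\ln\frac\Lambda{d'}\Big)\leqslant2\sqrt{d'\Lambda}.
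\end{equation}

\emph{Case 2: $a\geqslant d-1$.} We claim that some $q\in\mathcal Q$ is nonzero at all points of $\cA$ and has $\Delta_\delta=0$ for all $\delta\geqslant\delta^*\coloneqq2d'+2-a$.

Give the polynomial rows $g$ supported on $\mathcal J$ the weights $k_i$. Let $\operatorname{ev}(g)=(g(z)v)_{\cA}$, regarded as an element of $\R^a$. For each sample of $\cA$, the greedy rule provides a row $g$ of weighted degree less than $d'$ whose value is zero at the earlier samples and nonzero at this one. If the point is not real, the values of $g$ and $zg$ there are independent over $\R$. By triangularity, $\operatorname{ev}$ is onto already on the rows of weighted degree less than $d'+1$.

Apply (F2) to $\ker\operatorname{ev}$. We obtain $|\mathcal J|$ basis rows $M_i$ of weighted degrees $\hat k_i\geqslant d$, with
\begin{equation*}
\sum_i(\delta-\hat k_i)_+=\sum_{i\in\mathcal J}(\delta-k_i)_+-a\quad\text{for }\delta\geqslant d'+1.
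\end{equation*}
Subtracting the cases $\delta=d'+1$ and $\delta=d'+2$ shows that the number $b$ of indices with $\hat k_i\leqslant d'+1$ equals the number of $i\in\mathcal J$ with $k_i\leqslant d'+1$. Since $\varepsilon d\geqslant1$, the case $\delta=d'+1$ gives
\begin{equation*}
(1-\varepsilon)d\leqslant a\leqslant b(d'+1-d)\leqslant3b\varepsilon d.
\end{equation*}
Thus $b\geqslant2$, say $\hat k_1,\hat k_2\leqslant d'+1$.

For $q\in\mathcal Q$, the polynomial $M_iq$ is divisible by $\phi$. The linear map
\begin{equation*}
\mathcal Q\to\textstyle\bigoplus_i\R[z]_{\leqslant\hat k_i-a},\qquad q\mapsto(w_i)_i=(M_iq/\phi)_i,
\end{equation*}
is injective, because the $M_i$ are independent. It is bijective, because
\begin{equation*}
\dim\mathcal Q\geqslant\sum_{i\in\mathcal J}(k_i+1)-(|\mathcal J|-1)a=\sum_i(\hat k_i-a+1).
\end{equation*}
For $q$ outside a proper algebraic subset of $\mathcal Q$, the polynomials $w_1,w_2$ are therefore coprime, of exact degrees $\hat k_1-a$ and $\hat k_2-a$. As $q^0$ shows, outside another such subset $q$ is nonzero at all points of $\cA$. Choose $q$ with both properties, and let $\delta\geqslant\delta^*$.

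We have $\delta-a\geqslant\deg w_1+\deg w_2$. By B\'ezout's identity, the rows $g=f_1M_1+f_2M_2$ with $\deg f_i<\delta-\hat k_i$ then give, as $gq$, every multiple of $\phi$ in $\R[z]_{<\delta}$. Also $\delta\geqslant d'+1$, and $q(z)$ is a nonzero multiple of $v$ on $\cA$. The surjectivity of $\operatorname{ev}$ shows that $gq$ attains every residue modulo $\phi$. Hence $\mu_\delta$ is onto, which proves the claim.

Extend by this $q$. It covers the samples of $\cA$, none of which was covered before. By \eqref{eq:Delta}, $\Phi$ drops by at most
\begin{equation}\label{eq:case2}
\delta^*\leqslant(1+2\varepsilon)d+5\leqslant\frac{1+7\varepsilon}{1-\varepsilon}\,a\leqslant\frac{2|\cA|}{1-8\varepsilon}.
\end{equation}

Each extension lowers $s$, so each stage ends. After the last stage, every row $R_i$ with $k_i<\Lambda$ annihilates the round. While some $k_i\geqslant\Lambda$, extend by $e_i$, which simply deletes the row $R_i$. Now all samples are covered, and we answer them as in Step~1. Each deletion lowers $\Phi$ by $\Lambda$ and $\sum_ik_i$ by at least $\Lambda$. The deletions of all rounds together thus lower $\Phi$ by at most $mk$.

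\emph{Step 5: the total loss.} Case~1 occurs at most once per stage. Since $d_h\leqslant\Lambda(1+\varepsilon)^{h-J}$, its losses \eqref{eq:case1} in one round sum to at most
\begin{equation*}
\frac{2\Lambda}{1-(1+\varepsilon)^{-1/2}}\leqslant\frac{4(1+\varepsilon)\Lambda}{\varepsilon}\leqslant\frac{0.9\,mk}{r}.
\end{equation*}
The answers are those of a plant with all poles at the origin. If the design has cost $K$, there are thus at most $K$ samples. By \eqref{eq:case2}, the total loss is at most $2K/(1-8\varepsilon)+1.9\,mk$. If $s=0$ at the end, then \eqref{eq:Phi0} yields
\begin{equation*}
\frac{2K}{1-8\varepsilon}\geqslant mk\Big(\ln\frac{\varepsilon m}{6.25r}-1.025\Big)\geqslant mk\ln\frac{\varepsilon m}{20r}.
\end{equation*}

So if $2K$ is less than the right side of \eqref{eq:lower}, then $s\geqslant1$ at the end. Extend $P$ until $s=1$. By \eqref{eq:onto}, we can choose the last column $f$ with $Rf$ equal to any of
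\begin{equation*}
z^{k_1},\qquad 2z^{k_1},\qquad z^{k_1-1}(z-2).
\end{equation*}
As in Step~2, each completed matrix has a nonsingular leading coefficient, and it is singular at $z\neq0$ exactly when $(Rf)(z)=0$. The three plants are distinct members of $\mathcal S$ and produce the same data. The first two have all poles at the origin, and the third has a pole at $2$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
The design uses only directions $e_i$, nested active sets, and a different fresh frequency for every sample. It has two phases and stops when $s=0$.

\emph{Phase 1 ($\tau$ rounds).} Let $\gamma=(m/\sigma)^{1/\tau}$ and $x_t=n\gamma^t/m$. For $1\leqslant t\leqslant\tau$, let $h_t=\ell+x_t+\vartheta_t$ be the least even integer that is at least $\ell+x_t$, so that $0\leqslant\vartheta_t<2$. In round $t$, bring the total number of samples of each active input up to $h_t/2$. Let $s_t$ be the rank after this round, with $s_0=m$.

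If $s_t\geqslant1$, take $s_t$ rows $\eta+\Xi(zI-A)^{-1}B$ of $\cV$ whose minor on the new active set $\cI$ is nonzero. This minor equals
\begin{equation*}
\det\begin{bmatrix}zI-A&-B_\cI\\ \Xi&\eta_\cI(z)\end{bmatrix}\Big/\det(zI-A).
\end{equation*}
Its numerator has degree at most $n+s_t\ell$. Each column of the minor vanishes at its own $h_t$ points. Hence $s_th_t\leqslant n+s_t\ell$, and $s_t\leqslant n/x_t$. In particular $s_\tau\leqslant\sigma$.

Put $h_0=\vartheta_0=0$. Summation by parts gives $\sum_ts_{t-1}(\vartheta_t-\vartheta_{t-1})\leqslant2m$. Twice the number of samples in this phase is therefore
\begin{equation*}
\sum_{t=1}^\tau s_{t-1}(h_t-h_{t-1})\leqslant m\ell+n+n\tau(\gamma-1)+2m.
\end{equation*}
Since $h_1\geqslant L$, Lemma~\ref{lem:residual}(c) gives $\dim\cV\leqslant n$.

\emph{Phase 2 (at most $2\sigma$ rounds).} In each round, sample one active input $i$ at $b=\lceil n/(2\sigma)\rceil$ fresh frequencies. Let $\cV'$ be the new residual space. We claim that $\rank\cV'=s$ implies $\dim\cV'=\dim\cV-2b$.

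Let $\lambda$ be one of the $2b$ new points. Choose $s$ rows of $\cV'$ whose minor on $\cI$ is nonzero and has the least possible order of vanishing at $\lambda$. Column $i$ vanishes at $\lambda$. After a constant invertible change of rows, one row $v$ thus has $v_\cI(\lambda)=0$, and hence $v(\lambda)=0$. By Lemma~\ref{lem:residual}(d), $v/(z-\lambda)\in\cV$, and this row satisfies the other $2b-1$ new conditions. By minimality it is not in $\cV'$, so it violates the condition at $\lambda$. The $2b$ conditions are therefore independent on $\cV$, which proves the claim.

At most $\sigma$ rounds lower the rank, and at most $n/(2b)\leqslant\sigma$ rounds do not. So $\cV=\{0\}$ after at most $2\sigma$ rounds, and twice the number of samples in this phase is at most $4\sigma b\leqslant2n+4m$. Finally, $\tau+2\sigma\leqslant r$.\qed

\subsection{Proof of Corollary~\ref{cor:square}}
Theorem~\ref{thm:lower} applies with $k=\ell$, so that $mk=n$.

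(a) The choice $\varepsilon=\max(1/\ell,1/\ln(m/r))$ gives $2\Ksd_r\geqslant(1-o(1))\,n\ln(m/r)$. In Theorem~\ref{thm:upper}, $\ln(m/\sigma)=\ln(m/r)+O(1)=o(\tau)$, which gives the matching upper bound. The bound on $K_r$ follows from Theorem~\ref{thm:shared}, because $m^{1/r}\to1$.

(b) If $r\geqslant\log_2m$, Theorem~\ref{thm:shared} gives $2K_r\leqslant4n$. Conversely, $2K_r\leqslant cn$ forces $\lfloor m^{1/r}\rfloor<c$, so $r>\ln m/\ln(c+1)$. For $r=4m$, Theorem~\ref{thm:upper} gives $2\Ksd_r\leqslant5n$. Conversely, if $2\Ksd_r\leqslant cn$, then Theorem~\ref{thm:lower} with $\varepsilon=1/16$ gives $r\geqslant e^{-2c}m/320$.\qed

\end{document}
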